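# Sketching stochastic valuation functions of dependent items

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stochastic valuation function assigns to a set of items the expectation of a function of their random values. Suppose that this function is monotone, subadditive or submodular, and weakly homogeneous. For independent values, it is known that each item can then be discretized on its own to $O(k\log k)$ levels so that every set of at most $k$ items keeps its value up to a constant factor.

We ask how many levels are needed when the values depend on one another in an arbitrary, unknown way. Under a second-moment condition on single items, the answer is $\Theta(\log k)$ for weakly homogeneous functions, $k^{1-o(1)}$ for submodular functions, $2^{\Theta(k)}$ for fractionally subadditive functions, and $2^{2^{\Theta(k)}}$ for subadditive functions. For the last class, the number of levels equals an extremal function from the dimension theory of partial orders, up to a polynomial factor in $k$. For the last two classes, no finite number of levels gives a factor below $2$, and the best factor with polynomially many levels is $\Theta(\sqrt k)$.

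## 1 Introduction

The members of a team, the documents in a search result and the advertisements on a page all have uncertain values, and these values are seldom independent. Teammates face the same conditions, and relevance scores drawn from one model share its errors. Yet values are often discretized one item at a time, by a procedure that knows nothing about the other items. We study how fine such a discretization must be.

Let $\Omega=\{1,\dots,n\}$ be a set of items with nonnegative random values $X_1,\dots,X_n$. The stochastic valuation function associated with $f:\mathbb R_+^n\to\mathbb R_+$ is

$$u(S)=\mathbb E[f(X_S)],\qquad S\subseteq\Omega,$$

where $X_S$ agrees with $X$ on $S$ and is zero elsewhere. Replacing each $X_i$ by a variable $Y_i=q_i(X_i)$ with at most $s$ possible values, called *levels*, gives the sketch

$$v(S)=\mathbb E[f(Y_S)].$$

Vojnović and Wang (2022) constructed such sketches for independent values. Their map $q_i$ uses only the distribution of $X_i$ and the values of $f$ on that single item. For monotone subadditive or submodular $f$ that is weakly homogeneous with positive degree and tolerance $\eta$, they obtain a factor close to $4\eta$ on all sets of at most $k$ items, with $O(k\log k)$ levels.

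We keep this form of sketch and require the guarantee to hold for **every joint distribution with the given marginals**. Evaluating $v(S)$ then involves the joint distribution of $Y_S$. This cannot be avoided: the expected maximum of $k$ Bernoulli variables of mean $1/k$ ranges from $1/k$ to $1$. The question is how much of each individual value must be kept when the dependence is not known in advance.

### 1.1 Summary of contributions

We assume that the single-item valuations have a bounded coefficient of variation. Table 1 gives our main results. Each row is exponentially larger than the one above it.

**Table 1.** Levels per item under arbitrary dependence. All parameters other than $k$ are fixed.

| Class of monotone functions | Factor attained | Levels sufficient | Levels necessary for any constant factor |
|---|---|---|---|
| Weakly homogeneous, and subadditive or submodular | $\eta+\epsilon$ | $O(\log k)$ | $\Omega(\log k)$ |
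| Submodular | $1+\epsilon$ | $O(k)$ | $k^{1-o(1)}$ |
| Fractionally subadditive (XOS) | $2+\epsilon$ | $2^{O(k)}$ | $2^{\Omega(k)}$ |
| Subadditive | $2+\epsilon$ | $2^{2^{O(k)}}$ | $2^{2^{\Omega(k)}}$ |

Weak homogeneity thus makes the difference between logarithmically and doubly exponentially many levels. The growth in the last two rows is caused by dependence, since polynomially many levels suffice there for independent values (Section 3.2.3).

For subadditive functions we prove a sharper statement. Let $M_t(k)$ be the largest number of points in $\mathbb R^k$ none of which is dominated by the coordinate-wise maximum of $t$ others. For every fixed factor strictly between the integers $t$ and $t+1$, the optimal number of levels is $M_t(k)$ up to a polynomial factor in $k$. For XOS and subadditive functions, we also show that no factor below $2$ is attainable, and that polynomially many levels give $\Theta(\sqrt k)$ at best.

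Some restriction on tails is necessary. Without one, no number of levels gives a factor below $k$, even for the maximum. For pairwise independent values, a finite mean is enough when the single-item valuations are continuous.

### 1.2 Related work

The closest work is Vojnović and Wang (2022). We take from it the form of the sketch, the weak homogeneity condition, the exponential binning in Theorem 3.1, and the treatment of upper tails in Proposition 3.8. Other summaries of individual items include test scores (Kleinberg and Raghu, 2018; Sekar et al., 2021) and the histograms used for order statistics by Mehta et al. (2020) and Liu (2026). Harms and Yoshida (2022) discretize product distributions by quantiles for testing and learning. All of these works assume independence.

Agrawal et al. (2012) bound the loss from replacing a joint distribution by the product of its marginals. We keep the dependence and coarsen the marginals. Sample average approximation (Kleywegt et al., 2002) and sparsification (Bao et al., 2026) reduce the number of joint scenarios, which requires coordination across items. Sketches of general set functions (Goemans et al., 2009; Badanidiyuru et al., 2012) may use an arbitrary representation. We know of no earlier bounds on item-wise discretization of valuations under arbitrary dependence.

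The combinatorial objects in our proofs are known. The submodular lower bound uses the dense Ruzsa–Szemerédi graphs of Alon et al. (2013). The XOS lower bound uses sets with small intersections, as do Badanidiyuru et al. (2012). The function $M_t(k)$ was studied, in inverse form, by Dushnik (1950) and Spencer (1971). Our contribution is to connect these objects to discretization, with matching upper bounds. We include proofs of the facts we need about them.

### 1.3 Organization of the paper

Section 2 defines the model. Section 3 gives the discretization rules and states the upper and lower bounds. Section 4 records a consequence for optimization, and Section 5 lists open questions. The Appendix contains the proofs.

## 2 Problem formulation

Throughout, $k\ge2$ and $f:\mathbb R_+^n\to\mathbb R_+$ is Borel measurable and monotone, with $f(0)=0$. Let $P_i$ be the distribution function of $X_i$ and $e_i$ the $i$-th basis vector. Write

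$$g_i(y)=f(ye_i),\qquad \mu_i=\mathbb E[g_i(X_i)],\qquad \bar\mu(S)=\max_{i\in S}\mu_i .$$

By monotonicity, $\bar\mu(S)\le u(S)$. Except in Section 3.3, we fix $\kappa\ge3$ and assume

$$\mathbb E[g_i(X_i)^2]\le\kappa\mu_i^2<\infty\qquad\text{for all } i. \tag{1}$$

**Definition 2.1.** A *local rule with $s$ levels* assigns to each pair $(P_i,g_i)$ a set $L_i\subset\mathbb R_+$, with $0\in L_i$ and $|L_i|\le s$, and a measurable map $q_i:\mathbb R_+\to L_i$. It *achieves factor $\alpha$* for a class of functions if there is a constant $c>0$ such that

$$c\,v(S)\le u(S)\le\alpha c\,v(S)\qquad\text{whenever } |S|\le k,$$

for every $n$, every $f$ in the class, and every joint distribution satisfying (1).

The rule may depend on $k$, $\kappa$, $\alpha$ and the class. We write $q(x)=(q_1(x_1),\dots,q_n(x_n))$. A rule has *guarantee $(t,\epsilon)$*, where $t\ge1$ and $0<\epsilon<1$, if

$$v(S)\le u(S)\le t\,v(S)+\epsilon\,\bar\mu(S)\qquad\text{whenever } |S|\le k. \tag{2}$$

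Such a rule achieves factor $t/(1-\epsilon)$ with $c=1$.

**Function classes and their properties.** Let $\vee$ and $\wedge$ denote coordinate-wise maximum and minimum. The function $f$ is

- *subadditive* if $f(x+y)\le f(x)+f(y)$;
- *submodular* if $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$;
- *XOS* if for every $x$ there are weights $w_i\ge0$ with sum $f(x)$ such that $f(y)\ge\sum_{i:\,y_i\ge x_i}w_i$ for all $y$;
- *weakly homogeneous* with degree $d\in(0,1]$ and tolerance $\eta\ge1$ if $\theta f(x)/\eta\le f(\theta x)\le\theta^df(x)$ for all $\theta\in[0,1]$.

A finite maximum of functions $\sum_i h_i(x_i)$, with each $h_i$ nondecreasing and $h_i(0)=0$, is XOS. Monotone norms are subadditive, and are weakly homogeneous for every $d$ and $\eta$.

**Lemma 2.1.** *If $f$ is subadditive, submodular or XOS, then*

$$f(x\vee y)\le f(x)+f(y), \tag{3}$$

*and hence $f(x)\le\sum_i g_i(x_i)$. If $f$ is submodular and $y\le x$, then*

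$$f(x)-f(y)\le\sum_i\big(g_i(x_i)-g_i(y_i)\big). \tag{4}$$

The proof is in Appendix A.1. The lower bounds in Table 1 rest on the following observation.

**Lemma 2.2.** *Suppose that a local rule achieves factor $\alpha$ for a class. Let $n\le k$, let $f_0$ and $f_1$ be members of the class with the same functions $g_i$, and let $X$ satisfy (1). If $f_0=f_1$ on the grid $L_1\times\dots\times L_n$, then $\mathbb E[f_1(X)]\le\alpha\,\mathbb E[f_0(X)]$.*

Indeed, the rule makes the same choices for both functions, so $v(\Omega)$ is the same for both. The resulting bounds therefore also apply to randomized rounding onto the levels, and to any other estimate computed from the joint distribution and the values of $f$ on the grid. For the last three rows of Table 1, the proofs even allow the levels to depend on the joint distribution.

## 3 Algorithm and approximation guarantees

### 3.1 Discretization algorithm

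The algorithm rounds each value down:

$$q_i(y)=\max\{\ell\in L_i:\ell\le y\}.$$

This ensures $v\le u$. We use three ways of choosing the levels. In the first two, an item with $\mu_i=0$ receives the single level $0$.

**Rule G (geometric levels).** For weakly homogeneous $f$, choose $a_i>0$ with $g_i(a_i)\le\epsilon\mu_i/k<g_i(2a_i)$. This is possible because $g_i$ tends to $0$ at $0$ and to infinity at infinity. Put $b_i=2a_i(\kappa k^2/\epsilon^2)^{1/d}$. The levels are $0$ and the numbers $a_i(1+\epsilon)^j$, $j=0,1,\dots$, that lie in $[a_i,b_i]$.

**Rule V (levels spaced by single-item valuation).** Put $\Psi=2+\ln\kappa$ and

$$\omega_i(z)=\mu_i+z+\frac{z^2}{\kappa\mu_i},\qquad \psi_i(y)=\int_0^{g_i(y)}\frac{dz}{\omega_i(z)} .$$

Splitting the integral at $\mu_i$ and $\kappa\mu_i$ shows that $\psi_i<\Psi$. Divide $[0,\Psi)$ into $s$ equal half-open intervals. Each nonempty preimage under $\psi_i$ is an interval $I$, and we take its least element as a level. If $I$ has no least element, we take $\ell\in I$ so close to its left end that

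$$\mathbb E\big[g_i(X_i)\mathbf 1\{X_i\in I,\ X_i<\ell\}\big]\le\mu_i/s^2 .$$

This is the companding method of scalar quantization; see Graf and Luschgy (2000).

**Rule Q (quantile levels).** The levels are $0$ and $\inf\{y:P_i(y)\ge j/s\}$ for $j=1,\dots,s-1$. This rule does not use $f$. Call the connected components of $\mathbb R_+\setminus L_i$ the *gaps* of item $i$. Each gap has probability at most $1/s$, even if $P_i$ has atoms.

### 3.2 Approximation guarantees and matching lower bounds

#### 3.2.1 Weakly homogeneous functions

**Theorem 3.1.** *Consider subadditive or submodular functions that are weakly homogeneous with degree $d$ and tolerance $\eta$.*

*(i) For $0<\epsilon<1/2$, Rule G has $O\big(\frac1{d\epsilon}\log\frac{\kappa k}{\epsilon}\big)$ levels and guarantee $(\eta(1+\epsilon),2\epsilon)$.*

*(ii) A local rule that achieves factor $\alpha$ has at least $2\ln k/(9\alpha)$ levels, even if the class is restricted to monotone norms.*

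The proof is in Appendix A.2. Homogeneity controls the rounding error in each outcome separately, so dependence plays no part in the upper bound.

#### 3.2.2 Submodular functions

**Theorem 3.2.** *Consider submodular functions.*

*(i) Rule V with $s\ge4(2+\ln\kappa)k/\epsilon$ has guarantee $(1,\epsilon)$.*

*(ii) For every fixed $\alpha$, a local rule that achieves factor $\alpha$ has at least $k^{1-o(1)}$ levels.*

The proof is in Appendix A.3. Part (i) adds up the rounding errors of the $k$ items. Part (ii) shows that dependence can make this bound nearly tight, however large the permitted constant factor.

In the hard instance, each item covers more elements of a universe as its value grows. In a typical outcome the items together cover a small part of the universe, while the elements they would cover next make up almost all of it. We then reorder the elements between consecutive levels. This changes neither the single-item valuations nor the values on the grid, but greatly increases the expected coverage.

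#### 3.2.3 Fractionally subadditive functions

Beyond submodularity, inequality (4) fails. An arbitrarily small rounding error can change $f$ by a large factor, so it is not evident that any bounded number of levels suffices. We bound the probability of the outcomes in which this happens.

Under Rule Q, call $x$ and $y$ *separated* if there is no $i$ for which $x_i$ and $y_i$ lie in the same gap. For separated points,

$$x_i\le y_i\quad\Longrightarrow\quad x_i\le q_i(y_i). \tag{5}$$

Thus a rounded point can be compared with other, unrounded points. We identify $\mathbb R_+^S$ with the vectors supported on $S$.

**Lemma 3.3.** *Let $f$ satisfy (3), let $|S|\le k$ and $t\ge1$, and use Rule Q. Suppose that for every $\lambda>0$ the set*

$$A_\lambda=\{x\in\mathbb R_+^S:\ f(q(x))\le\lambda,\ f(x)>t\lambda\}$$

*contains at most $M$ pairwise separated points. Then*

$$u(S)\le t\,v(S)+\sqrt{\kappa k^3M/s}\ \bar\mu(S).$$

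*For independent values, the conclusion holds with $t=M=1$ and no assumption on $A_\lambda$.*

The proof is in Appendix A.4. By the last statement, $O(\kappa k^3/\epsilon^2)$ levels give factor $1+\epsilon$ for independent values in all our classes. Under dependence the picture changes.

**Theorem 3.4.** *Consider XOS functions.*

*(i) For real $t>2$, Rule Q with $s\ge\kappa k^3\epsilon^{-2}\big(1+\frac t{t-2}\big)^k$ has guarantee $(t,\epsilon)$.*

*(ii) For fixed $\alpha$ and large $k$, a local rule that achieves factor $\alpha$ has $2^{\Omega(k/\alpha^2)}$ levels.*

*(iii) No local rule achieves a factor below $2$.*

The proof is in Appendix A.5. For part (i), we show that separated points of $A_\lambda$ have normalized weight vectors that are far apart.

#### 3.2.4 Subadditive functions

**Definition 3.1.** For an integer $t\ge1$, a set $Z\subset\mathbb R^k$ is *$t$-free* if there are no $x\in Z$ and $y^1,\dots,y^t\in Z\setminus\{x\}$, not necessarily distinct, with $x\le y^1\vee\dots\vee y^t$. Let $M_t(k)$ be the supremum of the sizes of finite $t$-free sets.

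**Theorem 3.5.** *Let $t\ge1$ be an integer.*

*(i) Rule Q with $s\ge\kappa k^3\epsilon^{-2}M_t(k)$ has guarantee $(t,\epsilon)$ for all functions satisfying (3), and in particular for subadditive functions.*

*(ii) If a local rule with $s$ levels achieves a factor $\alpha<t+1$ for subadditive functions, then*

$$2s+1\ \ge\ \Big(1-\frac{\alpha}{t+1}\Big)\frac{M_t(k)}{k}.$$

The proof is in Appendix A.6. For fixed $\alpha\in(t,t+1)$, the optimal number of levels therefore lies between $\Omega(M_t(k)/k)$ and $O(k^3M_t(k))$. Since $\mathbb R^2$ contains infinite antichains, $M_1(k)=\infty$, and no factor below $2$ is attainable. For larger $t$ we use the following classical estimates.

**Lemma 3.6** (Dushnik, 1950; Spencer, 1971). *For $t\ge2$,*

$$2^{\left\lfloor\frac12\exp\left(k/(t2^t)\right)\right\rfloor}\le M_t(k)\le2^{2^k}.$$

*If $t\ge2\lceil\sqrt k\rceil$, then $M_t(k)\le2k$.*

A proof is included in Appendix A.7.

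**Corollary 3.1.** *For every fixed $\alpha>2$, the least number of levels that achieves factor $\alpha$ for subadditive functions is $2^{2^{\Theta(k)}}$.*

**Corollary 3.2.** *For both subadditive and XOS functions, Rule Q with $\lceil8\kappa k^4\rceil$ levels achieves factor $4\lceil\sqrt k\rceil$. For either class, a local rule with polynomially many levels can only achieve a factor $\Omega(\sqrt k)$.*

Both corollaries are proved in Appendix A.8.

### 3.3 Discussion of the moment condition

Under arbitrary dependence, condition (1) cannot simply be removed.

**Proposition 3.7.** *If (1) is replaced by $\mu_i<\infty$, no local rule achieves a factor below $k$ for $f(x)=\max_ix_i$.*

It can be removed under pairwise independence.

**Proposition 3.8.** *Suppose that the values are pairwise independent, the functions $g_i$ are continuous, and $\mu_i<\infty$. Let $0<\delta<1$, and take a rule from Section 3.2 with guarantee $(t,\epsilon)$ for $\kappa=k^2/\delta$. It can be modified, using one more level, so that*

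$$v(S)\le(1+\delta)u(S)\quad\text{and}\quad(1-\epsilon-t\delta)\,u(S)\le t\,v(S)\qquad\text{whenever }|S|\le k.$$

The proofs are in Appendices A.9 and A.10. In particular, for weakly homogeneous functions with continuous $g_i$, pairwise independence suffices for a factor arbitrarily close to $\eta$ with $O(\log k)$ levels.

## 4 Using the sketch in discrete optimization

The same maps $q_i$ work for all joint distributions, so they can be used when the objective itself is a worst case over the dependence. Let $\Pi$ be a nonempty family of joint distributions with common marginals satisfying (1), and put

$$U(S)=\inf_{\pi\in\Pi}\mathbb E_\pi[f(X_S)],\qquad V(S)=\inf_{\pi\in\Pi}\mathbb E_\pi[f(Y_S)].$$

If a rule achieves factor $\alpha$, taking infima gives $cV\le U\le\alpha cV$ on sets of size at most $k$. Hence a $\rho$-approximate maximizer of $V$ over any family of such sets is a $\rho\alpha$-approximate maximizer of $U$. The same argument applies to the total value of disjoint groups of at most $k$ items each. With Rule Q, the groups may have different valuation functions.

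## 5 Conclusion

Item-wise discretization survives arbitrary dependence, at a cost that ranges from logarithmically to doubly exponentially many levels according to the class of valuation functions.

Three questions remain open. The bounds for submodular functions differ by a factor $k^{o(1)}$. We have not decided whether factor exactly $2$ is attainable for XOS or subadditive functions. Finally, our lower bounds concern levels chosen without seeing how $f$ combines different items. It would be interesting to know how much is gained when each $q_i$ may depend on all of $f$.

## A Proofs

### A.1 Proof of Lemma 2.1

For subadditive $f$, inequality (3) follows from $x\vee y\le x+y$. For submodular $f$, it follows from $f(x\wedge y)\ge0$. For XOS $f$, take the weights at $x\vee y$. Each is counted in the lower bound for $f(x)$ or in that for $f(y)$.

For (4), raise the coordinates from $y$ to $x$ one at a time. If the current vector $z$ has $z_i=y_i$, submodularity applied to $z$ and $x_ie_i$ gives

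$$f(z\vee x_ie_i)-f(z)\le g_i(x_i)-g_i(y_i).$$

Summing over $i$ proves (4). ∎

### A.2 Proof of Theorem 3.1

**Upper bound.** There are at most $2+\log_{1+\epsilon}(b_i/a_i)$ levels, which gives the stated size. Let $T$ be the random set of items $i\in S$ with $\mu_i=0$ or $X_i\notin[a_i,b_i]$. Then $X_S\le((1+\epsilon)Y_S)\vee X_T$. By (3) and weak homogeneity,

$$f(X_S)\le\eta(1+\epsilon)f(Y_S)+\sum_{i\in T}g_i(X_i).$$

We bound the expected contribution of item $i$ to the last sum. It is zero if $\mu_i=0$. Otherwise, values below $a_i$ contribute at most $\epsilon\mu_i/k$. Weak homogeneity gives

$$g_i(b_i)\ge(\kappa k^2/\epsilon^2)\,g_i(2a_i)\ge\kappa k\mu_i/\epsilon .$$

So values above $b_i$ contribute at most $\mathbb E[g_i(X_i)^2]/g_i(b_i)\le\epsilon\mu_i/k$. Summing over $i\in S$ proves (i).

**Lower bound.** Let $n=k$, and let $X$ be a uniformly random permutation of $(j^{-1/3})_{j=1}^k$. Write $y_{(1)}\ge\dots\ge y_{(k)}$ for the sorted entries of $y$, and define the monotone norms

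$$f_0(y)=\max_{r\le k}\ r^{-2/3}\sum_{j\le r}y_{(j)},\qquad h(y)=\sum_{j=1}^k\big(j^{1/3}-(j-1)^{1/3}\big)y_{(j)},\qquad f_1=\max\{f_0,h/s\}.$$

Both $f_0$ and $f_1$ have $g_i(y)=y$. Condition (1) holds because $\mathbb E[X_i]\ge k^{-1/3}$ and $\mathbb E[X_i^2]\le3k^{-2/3}$.

All items receive the same levels, so a grid vector $y$ has at most $s$ distinct entries. A run of equal sorted entries ending at position $r$ contributes at most $r^{1/3}y_{(r)}\le f_0(y)$ to $h(y)$. Hence $h\le sf_0$ on the grid, and $f_1=f_0$ there.

Finally, $f_0(X)\le3/2$ and $h(X)\ge\sum_{j\le k}1/(3j)\ge(\ln k)/3$. Lemma 2.2 gives $\ln k/(3s)\le3\alpha/2$. ∎

### A.3 Proof of Theorem 3.2

**Upper bound.** Let $\ell$ be the level chosen in an interval $I$, and let $y\in I$ with $y\ge\ell$. Since $\omega_i$ is increasing,

$$g_i(y)-g_i(\ell)\le\omega_i(g_i(y))\big(\psi_i(y)-\psi_i(\ell)\big)\le\omega_i(g_i(y))\,\Psi/s .$$

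By (1), $\mathbb E[\omega_i(g_i(X_i))]\le3\mu_i$. Values lying below the level of their own interval contribute at most $\mu_i/s$ in total. Thus $\mathbb E[g_i(X_i)-g_i(Y_i)]\le4\Psi\mu_i/s$, and (4) gives

$$u(S)-v(S)\le4\Psi k\,\bar\mu(S)/s\le\epsilon\,\bar\mu(S).$$

**A graph with few induced matchings.** A matching $\{(a_j,b_j)\}$ in a bipartite graph is *induced* if $(a_j,b_l)$ is a non-edge whenever $j\ne l$. The following is a bipartite form of the construction of Alon et al. (2013).

**Lemma A.1.** *Let $0<\gamma<1$, let $H\ge2$ and $D\ge H^4/\gamma^2$ be integers, and put $N=H^D$. There is a bipartite graph with $N$ vertices on each side and at most $\gamma^2N^2$ non-edges, whose edges can be partitioned into at most $(16H)^D$ induced matchings.*

*Proof.* Both sides are copies of $[H]^D$. For independent uniform $a$ and $b$, let $m$ be the mean of $\|a-b\|_2^2$. The variance of this quantity is at most $DH^4/4$. Join $a$ and $b$ when

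$$\big|\,\|a-b\|_2^2-m\,\big|\le D/2 .$$

By Chebyshev's inequality, the fraction of non-edges is at most $H^4/D\le\gamma^2$.

Group the edges by the sum $a+b$. There are at most $(2H)^D$ groups, and each is a matching. An integer vector with $\|z\|_2^2\le D$ has $\|z\|_1\le D$, so there are at most $2^D\binom{2D}{D}\le8^D$ such vectors, including zero. Greedy colouring therefore splits each group into at most $8^D$ classes, in each of which distinct edges $(a,b)$ and $(a',b')$ satisfy $\|a-a'\|_2^2>D$.

For two such edges, $a+b=a'+b'$ and the parallelogram law give

$$\|a-b'\|_2^2=\tfrac12\|a-b\|_2^2+\tfrac12\|a'-b'\|_2^2-\|a-a'\|_2^2<m-D/2 .$$

So $(a,b')$ is a non-edge, and each class is induced. ∎

**The first function.** Put $\gamma=1/(8\alpha)$, fix an integer $H>16$, and let $D=\lfloor\log_{16H}k\rfloor$. For large $k$, Lemma A.1 gives $n\le(16H)^D\le k$ nonempty matchings. These are the items. List matching $i$ as $(a_{i1},b_{i1}),\dots,(a_{ir_i},b_{ir_i})$. Its vertices span $r_i(r_i-1)$ non-edges, so $r_i-1\le\gamma N$.

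Choose a left vertex $a$ uniformly at random. Set $X_i=j$ if $a=a_{ij}$, and $X_i=1/2$ if matching $i$ misses $a$. Define

$$C_i(y)=\{b_{ij}:j\in[r_i],\ j+1\le y\},\qquad f_0(x)=\gamma N\,\mathbf 1\{x\ne0\}+\Big|\bigcup_iC_i(x_i)\Big|.$$

A maximum of nondecreasing functions of single coordinates is submodular, and $f_0$ is a sum of such maxima. Also $\gamma N\le g_i(X_i)\le2\gamma N$, so (1) holds.

Because the matchings are induced, each $C_i(X_i)$ contains only non-neighbours of $a$. Therefore

$$\mathbb E[f_0(X)]\le\gamma N+\gamma^2N\le2\gamma N .$$

**The second function.** Let $L_i$ be the levels chosen by the rule, and put

$$J_i=\{1,r_i+1\}\cup\{\lfloor y\rfloor:y\in L_i\}.$$

Since $0\in L_i$, we have $|J_i\cap[r_i]|\le s$. If $j=\lfloor y\rfloor$ belongs to $[r_i]\setminus J_i$, let $l$ be the largest element of $J_i$ below $j$, and set

$$C_i'(y)=\{b_{i1},\dots,b_{ij}\}\setminus\{b_{il}\}.$$

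For all other $y$, set $C_i'(y)=C_i(y)$. Thus $b_{il}$ is postponed until the next element of $J_i$, and the elements in between are covered one step earlier.

The sets $C_i'(y)$ increase with $y$, have the same sizes as the sets $C_i(y)$, and equal them for $y\in L_i$. Define $f_1$ as $f_0$ was defined, with $C_i'$ in place of $C_i$. Then $f_1$ is monotone and submodular, has the same functions $g_i$, and agrees with $f_0$ on the grid.

If $a=a_{ij}$ and $j\notin J_i$, then $b_{ij}\in C_i'(X_i)$. This applies to all but at most $ns$ edges of the graph, so

$$\mathbb E[f_1(X)]\ge(1-\gamma^2)N-ns/N .$$

By Lemma 2.2, the left side is at most $2\alpha\gamma N=N/4$. Hence

$$s\ge\frac{N^2}{2n}\ge\frac12\Big(\frac H{16}\Big)^D,\qquad\text{and so}\qquad\liminf_{k\to\infty}\frac{\ln s}{\ln k}\ge\frac{\ln(H/16)}{\ln(16H)} .$$

Since $H$ can be arbitrarily large, (ii) follows. ∎

### A.4 Proof of Lemma 3.3

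Take a maximal pairwise separated subset of $A_\lambda$. Each of its points has $q(x)\ne x$, and so has a coordinate in a gap. By maximality, every other point of $A_\lambda$ shares a gap with one of them. Thus $X_S\in A_\lambda$ implies one of at most $kM$ events, each saying that a particular item falls in a particular gap.

With $\beta=\min\{1,kM/s\}$, it follows that

$$\mathbb P\big(f(X_S)>t\lambda\big)\le\mathbb P\big(f(Y_S)>\lambda\big)+\beta. \tag{6}$$

Put $W=f(X_S)$. In (6) we may replace $\beta$ by $\min\{\beta,\mathbb P(W>t\lambda)\}$. Integrating over $\lambda$ gives

$$u(S)\le t\,v(S)+\int_0^\infty\min\{\beta,\mathbb P(W>z)\}\,dz .$$

The last integral equals the integral of the quantile function of $W$ over $(1-\beta,1)$. By the Cauchy–Schwarz inequality, it is at most $\sqrt\beta\,\|W\|_2$. Lemma 2.1 and (1) give

$$\|W\|_2\le\sum_{i\in S}\|g_i(X_i)\|_2\le\sqrt\kappa\,k\,\bar\mu(S),$$

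which proves the first statement.

For the second, note that the distribution function of $Y_i$ is at most $P_i+1/s$. Generate a copy of $X_i$ from a uniform variable $U_i$ through its quantile function, and a copy of $Y_i$ from $U_i+1/s$ modulo $1$ in the same way. The copy of $Y_i$ is at least the copy of $X_i$ except with probability at most $1/s$. For independent values we can take the $U_i$ independent. This gives (6) with $t=1$ and $\beta=\min\{1,k/s\}$, and the rest of the proof is unchanged. ∎

### A.5 Proof of Theorem 3.4

**Upper bound.** For $x\in A_\lambda$, let $w^x$ be its XOS weights divided by $f(x)$. Taking $y=0$ in the definition of XOS shows that $w^x$ is a probability vector supported on $S$.

Let $x,y\in A_\lambda$ be separated, and put $I=\{i\in S:x_i\le y_i\}$. By (5),

$$\lambda\ge f(q(y))\ge f(x)\,w^x(I),$$

so $w^x(I)<1/t$. In the same way, $w^y(S\setminus I)<1/t$. Hence $\|w^x-w^y\|_1>2r$, where $r=1-2/t$.

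For pairwise separated points, the $\ell_1$ balls of radius $r$ around the weight vectors are therefore disjoint. They lie in the ball of radius $1+r$ around the origin, so by comparison of volumes there are at most $(1+1/r)^k$ of them. Lemma 3.3 gives (i).

**A general lower bound.** Let $n\le k$. Suppose that we have vectors $x^1,\dots,x^N\in(0,\infty)^n$, sets $I_1,\dots,I_N\subseteq[n]$ of size $b$, and a number $h\ge1$ such that:

(a) for each $i$, the numbers $x_i^a$ with $i\in I_a$ are distinct;

(b) for all $a$ and $a'$, at most $h$ indices $i\in I_a$ satisfy $x_i^{a'}>x_i^a$.

Let $X=x^a$ for a uniformly random $a$, and define

$$f_0(y)=\max\Big\{\mathbf 1\{y\ne0\},\ \max_a\sum_{i\in I_a}\mathbf 1\{y_i>x_i^a\}\Big\}.$$

Here $g_i(y)=\mathbf 1\{y>0\}$, so (1) holds. Given the levels, obtain $f_1$ by replacing $>$ with $\ge$ in every term for which $x_i^a\notin L_i$. Both functions are XOS, they have the same $g_i$, and they agree on the grid.

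By (b), $f_0(X)\le h$. By (a), at most $ks$ terms are left unchanged, so $\mathbb E[f_1(X)]\ge b-ks/N$. Lemma 2.2 gives

$$\alpha h\ge b-ks/N. \tag{7}$$

In particular, (7) holds for any $N$ subsets of $[k]$ of size $b$ whose pairwise intersections have size at most $h$. To see this, take $x_i^a=a$ for $i\in I_a$ and $x_i^a=1/2$ otherwise.

**Proof of (ii).** Put $p=\lceil8\alpha\rceil$, $b=\lfloor k/p\rfloor$ and $h=b/(2\alpha)$, so that $h\ge1$ for large $k$. A uniformly random word in $[p]^b$ agrees with a fixed word in $b/p\le h/4$ positions on average. By the Chernoff bound, it agrees in more than $h$ positions with probability at most $(e/4)^h$.

Greedy selection therefore gives $N\ge(4/e)^h$ words that pairwise agree in at most $h$ positions. Their graphs are subsets of $[b]\times[p]$, a set with at most $k$ elements. By (7),

$$s\ge\frac{bN}{2k}\ge\frac{(4/e)^h}{4p}=2^{\Omega(k/\alpha^2)}.$$

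**Proof of (iii).** Take $n=b=2$, $h=1$, $I_a=\{1,2\}$ and $x^a=(a,N+1-a)$. Conditions (a) and (b) hold. Letting $N\to\infty$ in (7) gives $\alpha\ge2$. ∎

### A.6 Proof of Theorem 3.5

**Upper bound.** We show that every pairwise separated subset of $A_\lambda$ is $t$-free. Suppose that one of its points satisfies $x\le y^1\vee\dots\vee y^t$, where the $y^l$ are other points of the subset. By (5),

$$x\le q(y^1)\vee\dots\vee q(y^t).$$

Then (3) gives $f(x)\le t\lambda$, contradicting $x\in A_\lambda$. Lemma 3.3 with $M=M_t(k)$ proves (i).

**Two functions on a finite lattice.** Take a $t$-free set of $N$ points in $\mathbb R^k$. Replace the entries in each coordinate by their ranks, breaking ties arbitrarily. Strict inequalities are preserved, so we obtain a $t$-free set $z^1,\dots,z^N\in[N]^k$ in which each coordinate takes every value exactly once.

For $z\in\{0,\dots,N\}^k$, let $\phi_0(z)$ be the least number of points $z^a$ whose coordinate-wise maximum dominates $z$, capped at $t+1$, with $\phi_0(0)=0$. This function is monotone and satisfies (3). It equals $1$ at each $z^a$ and at each nonzero point on a coordinate axis.

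Let $J_i\subseteq\{0,\dots,N\}$ be sets containing $0$ and $N$, to be chosen below. Let $R$ round each coordinate $i$ up to $J_i$, and put $\phi_1=\phi_0\circ R$. Since $R$ commutes with $\vee$, the function $\phi_1$ is monotone and satisfies (3). It agrees with $\phi_0$ on the axes and on $\prod_iJ_i$. Moreover,

$$\phi_1(z^a)=t+1\qquad\text{if } z_i^a\notin J_i\text{ for all }i. \tag{8}$$

Indeed, $R(z^a)$ then exceeds $z^a$ in every coordinate, so $z^a$ can be deleted from any cover of $R(z^a)$. A cover by at most $t$ other points would dominate $z^a$, which is impossible.

**Extension to subadditive functions.** Fix $\delta>0$ and put $B=2^{(t+1)/\delta}$. For $\theta\ge0$, define $\rho_\theta(0)=0$. For $y>0$, let $\rho_\theta(y)$ be $\lfloor\log_By+\theta\rfloor$ clipped to $[1,N]$. Apply $\rho_\theta$ to vectors coordinate-wise, and set

$$f_j(x)=\delta\,\mathbf 1\{x\ne0\}+\int_0^1\phi_j(\rho_\theta(x))\,d\theta,\qquad j=0,1 .$$

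These functions are monotone. Doubling $x$ shifts $\theta$ by $\delta/(t+1)$, and $0\le\phi_j\le t+1$, so $f_j(2x)\le f_j(x)+\delta$.

For nonzero $x$ and $y$, property (3) of $\phi_j$ gives $f_j(x\vee y)\le f_j(x)+f_j(y)-\delta$. Hence

$$f_j(x+y)\le f_j\big(2(x\vee y)\big)\le f_j(x)+f_j(y).$$

Thus both functions are subadditive. Both have $g_i(y)=(1+\delta)\mathbf 1\{y>0\}$, whatever the sets $J_i$ are.

**Lower bound.** Let $n=k$, choose $a\in[N]$ uniformly at random, and put $X_i=B^{z_i^a}$. Condition (1) holds because $g_i(X_i)$ is constant. Given the levels $L_i$, take

$$J_i=\{0,N\}\cup\{\rho_\theta(y):y\in L_i,\ 0\le\theta<1\}.$$

Then $f_0=f_1$ on the grid. Each $J_i$ has at most $2s+1$ positive elements, so (8) applies to all but at most $k(2s+1)$ indices $a$. Since $\rho_\theta(X)=z^a$ for $0\le\theta<1$,

$$\mathbb E[f_0(X)]=1+\delta,\qquad\mathbb E[f_1(X)]\ge(t+1)\Big(1-\frac{k(2s+1)}N\Big).$$

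Apply Lemma 2.2 and let $\delta\to0$. This gives

$$k(2s+1)\ge\Big(1-\frac\alpha{t+1}\Big)N .$$

The $t$-free set was arbitrary, so (ii) follows. ∎

### A.7 Proof of Lemma 3.6

**Upper bound.** Let $Z$ be $t$-free with $t\ge2$. For distinct $x,y\in Z$, put $W(x,y)=\{i:x_i>y_i\}$, and let $\mathcal W_x=\{W(x,y):y\in Z\setminus\{x\}\}$.

Suppose that $\mathcal W_x=\mathcal W_y$ for some $x\ne y$. Then $W(y,x)=W(x,z)$ for some $z\ne x$. This set is disjoint from $W(x,y)$, so $x\le y\vee z$, a contradiction. The families $\mathcal W_x$ are therefore distinct, and $|Z|\le2^{2^k}$.

**Lower bound.** This construction is due to Hajnal and appears in Spencer (1971). Let $m=\lfloor\frac12\exp(k/(t2^t))\rfloor$. We may assume $m\ge1$.

There is a matrix $\sigma\in\{-1,1\}^{m\times k}$ in which every sign pattern on every nonempty set of at most $t$ rows occurs in some column. Indeed, a uniformly random matrix fails with probability at most $(2m)^t(1-2^{-t})^k<1$.

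For $a\in\{-1,1\}^m$, put $z_i^a=\sum_{j=1}^m3^{-j}\sigma_{ji}a_j$. Given $b^1,\dots,b^t\ne a$, let $j_l$ be the first index at which $b^l$ differs from $a$. Some column $i$ has $\sigma_{j_li}=a_{j_l}$ for all $l$, and in this column $z_i^a>z_i^{b^l}$ for all $l$. So these $2^m$ points are distinct and form a $t$-free set.

**Large $t$.** Put $r=\lceil\sqrt k\rceil$, and let $Z$ be a finite set with more than $2k$ points. For each coordinate, mark one point of $Z$ that maximizes it. Choose $r$ unmarked points. One of them, say $x$, strictly exceeds all of the other $r-1$ in at most $k/r\le r$ coordinates.

Those $r-1$ points, together with the marked points of these coordinates, dominate $x$. Hence $Z$ is not $t$-free for any $t\ge2r$. ∎

### A.8 Proofs of Corollaries 3.1 and 3.2

For Corollary 3.1, apply Theorem 3.5(i) with $t=2$ and $\epsilon=1-2/\alpha$, and Theorem 3.5(ii) with $t=\lfloor\alpha\rfloor$. Lemma 3.6 then gives both bounds.

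For the upper bound in Corollary 3.2, apply Theorem 3.5(i) and Lemma 3.6 with $t=2\lceil\sqrt k\rceil$ and $\epsilon=1/2$.

For the lower bound, suppose that $s\le k^C$ for a constant $C$, and let $k$ be large. Choose a prime $p\in[\sqrt k/2,\sqrt k]$, and put $h=\lceil3(C+1)\rceil$. The graphs of the polynomials of degree at most $h$ over $\mathbb F_p$ form $N=p^{h+1}\ge6ks$ subsets of $\mathbb F_p^2$. Each has size $p$, and any two share at most $h$ elements.

For XOS functions, (7) gives $\alpha\ge(p-1)/h$. For subadditive functions, the indicator vectors of these sets form a $t$-free set with $t=\lfloor(p-1)/h\rfloor$, so Theorem 3.5(ii) gives $\alpha\ge(t+1)/2$. Both bounds are $\Omega(\sqrt k)$. ∎

### A.9 Proof of Proposition 3.7

Let $n=k$, $B\ge2k+1$ and $J>s$. Each item takes the value $B^j$ with probability $B^{-j}$ for $j=1,\dots,J$, and is $0$ otherwise. The rule gives all items the same map $q$.

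Group the possible values by their image under $q$, and call the most probable value in each group its *leader*. There are at most $s$ leaders, and $0$ is one of them. In each group, the other values have total probability at most $2/(B-1)$ times that of the leader.

Consider two joint distributions, with values $u_1,v_1$ and $u_2,v_2$ at the set $\Omega$. In the first, all items are equal. Then $u_1=J$ and $v_1=\mathbb E[q(X_1)]$.

The second is built from disjoint events:

- For each leader $B^j$, with probability $B^{-j}$ all items equal $B^j$.
- For each non-leader $B^j$ and each item, with probability $B^{-j}$ that item equals $B^j$ and the others are $0$.
- With the remaining probability, all items are $0$.

The marginals are unchanged, and $u_2\ge k(J-s)$. Moreover,

$$v_2\le q(0)+\sum_{B^j\text{ leader}}B^{-j}q(B^j)+k\sum_{B^j\text{ non-leader}}B^{-j}q(B^j)\le\big(1+O(k/B)\big)v_1 .$$

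A rule achieving factor $\alpha$ has $u_2\le\alpha cv_2$ and $cv_1\le u_1$. Hence $k(J-s)\le\alpha(1+O(k/B))J$. Letting $B$ and $J$ tend to infinity gives $\alpha\ge k$. ∎

### A.10 Proof of Proposition 3.8

Call item $i$ *high* when $g_i(X_i)>k^2\mu_i/\delta$. This has probability at most $\delta/k^2$. Let $X_i^-$ be $0$ when $i$ is high, and $X_i$ otherwise. Then

$$\mathbb E[g_i(X_i^-)]\le\mu_i,\qquad\mathbb E[g_i(X_i^-)^2]\le\kappa\mu_i^2 .$$

The proofs of (2) use only these two properties of $\mu_i$. We may therefore apply the rule to $X_i^-$, keeping the original $\mu_i$. This gives variables $Y_i^-$, and the corresponding set functions satisfy

$$v^-\le u^-\le tv^-+\epsilon\bar\mu .$$

Set $Y_i=Y_i^-$ when $i$ is not high. When $i$ is high, let $Y_i$ be a fixed number $y_i^*$ with $g_i(y_i^*)=\mathbb E[g_i(X_i)\mid i\text{ high}]$. Such a number exists by continuity whenever the event has positive probability.

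By Lemma 2.1 and monotonicity,

$$0\le f(X_S^-)+\sum_{i\in S\text{ high}}g_i(X_i)-f(X_S)\le\sum_{i\in S\text{ high}}\ \sum_{j\in S\setminus\{i\}}g_j(X_j).$$

By pairwise independence, the right side has expectation at most $\delta\bar\mu(S)$. The same holds with $Y$ in place of $X$, because $Y_j$ is a function of $X_j$ and $\mathbb E[g_j(Y_j)]\le\mu_j$.

The expected sum over high items is the same for $X$ and $Y$; call it $h(S)$. Then

$$u^-+h-\delta\bar\mu\le u\le u^-+h,\qquad v^-+h-\delta\bar\mu\le v\le v^-+h .$$

It follows that $v\le u+\delta\bar\mu$ and $u\le tv+(\epsilon+t\delta)\bar\mu$. Since $\bar\mu\le u$, this proves the proposition. ∎
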